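# The Exact Limits of Context-Gated Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-gated associative memories describe in-context learning as a bias on retrieval: context and query each score every memory, and the scores are added. We determine how accurate this mechanism can be, for arbitrary encoders in any dimension. Suppose a task has $N$ answers, of which the context leaves $N_c$ open and the query leaves $N_q$ open. Then every additive retriever has error at least $\lfloor (N_c+N_q-N)_+^2/4\rfloor/(N_cN_q)$, and this is attained for all parameter values. For tasks in which $k$ cues are informative only jointly, the best possible accuracy is exactly $\lceil 3N^2/4\rceil/N^2$ for two cues and exactly $2/3+1/(3N^2)$ for three. For $k$ cues and large $N$ it is $\Theta(k^{-1/2})$. We also show that a context which only masks memories has vanishing accuracy on such tasks, whereas arbitrarily weak retrieval-gate feedback can represent every deterministic task. The bounds for additive retrieval all follow from one rank inequality.

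## 1 Introduction

Modern Hopfield networks identify softmax attention with associative recall [1]. Choraria et al. [2] add a gate through which an external context acts on recall. At equilibrium, their retrieval logits consist of query evidence, a first-order contextual bias, and a second-order feedback term. They keep the first two terms and recover most of the in-context learning (ICL) accuracy of Llama-3 on a sentiment task. Their interpretation is that context narrows the set of candidate memories and the query chooses among those that remain.

This leaves open how much of context-dependent behavior such a mechanism can explain. The question applies equally to additive accounts of factual recall [3], to products of experts [4], and to task vectors [5] added at the readout. For two answers, the classical obstruction is XOR [6]. With many answers, one might expect that obstruction to fade, since the model has more parameters and the task need not contain a single XOR pattern. We show that it persists and compute its size. Our contributions are as follows:

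1. **A Sharp Localization Law:** We find the least possible error of additive retrieval in terms of how far each cue narrows the answer set. If neither cue is informative alone, accuracy is at most $3/4+1/(4N^2)$.
2. **The Cost of Composing Contexts:** We determine the exact optimum for three cues, and the order $k^{-1/2}$ for $k$ cues and many answers.
3. **Separating Masks, Biases and Feedback:** On two-cue tasks where neither cue is informative alone, the best accuracies of these three forms of gating tend to $0$, $3/4$ and $1$.

## 2 Related Work

**Limits of Task Vectors.** Dong et al. [7] argue, through an analysis of linear transformers, that a task vector acts as a rank-one predictor and so fails on bijection tasks. Jhingran [8] studies empirically which linguistic mappings can be moved out of the prompt. Our bounds concern addition at the readout. They assume nothing about the encoders or their training, and they are quantitative. For binary parity, the corresponding limits of threshold functions are classical [6, 9].

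**Degenerations of Matrix Multiplication.** The closest mathematical work concerns the border subrank of the matrix multiplication tensor $\langle e,h,\ell\rangle$. For $e\le h\le\ell\le e+h$, it equals $eh-\lfloor(e+h-\ell)^2/4\rfloor$. The lower bound is due to Strassen [10], and the upper bound to Kopparty, Moshkovitz and Zuiddam [11].

Consider a uniformly weighted context-by-query table in which no answer repeats in any row or column. Its correctly retrieved entries form a diagonal that is a monomial degeneration of this tensor. That special case of Theorem 3.1 therefore follows from [11], and our matching examples use Strassen's quadratic weights. The new upper bounds cover arbitrarily many contexts and queries, repeated and noisy answers, and three or more cues.

**Combinatorial Tools.** Lemma A.1 uses the standard correspondence between leading terms of maximal minors and optimal assignments [12]. The masking bound adapts the induced-matching argument of Ruzsa and Szemerédi [13].

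## 3 Theory

### 3.1 Construction

#### 3.1.1 Tasks

A **task** consists of independent, finitely valued cues $X=(X_1,\dots,X_k)$ and an answer $Y\in[N]$, where $k,N\ge2$. The answer may be random given $X$. The last cue is the query and the others are pieces of context. For $k=2$ we write $X=(C,Q)$.

Let $X_{-i}$ denote all cues but the $i$th. A task is **balanced** if
$$\Pr(Y=\mu\mid X_{-i})=1/N\qquad\text{for all } i\in[k],\ \mu\in[N].$$
One example is modular addition, $Y=\sum_iX_i \bmod N$, with cues uniform on $\{0,\dots,N-1\}$.

#### 3.1.2 Retrieval

In the network of [2], unit-norm memories $\zeta^\mu$ have Gram matrix $G$, and the gate operator is $A(\alpha)=I+\alpha(G-I)$. A query vector $q$ supplies $b_\mu=\langle\zeta^\mu,q\rangle$, and a context vector $c$ supplies $u=W_{h_1}c$. With these inputs held fixed, equilibria satisfy
$$r^*=h+Kp^*,\qquad p^*=\operatorname{softmax}(\beta r^*),\tag{1}$$
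where $h=b+\lambda A(\alpha)^{-1}u$ and $K=\lambda^2A(\alpha)^{-1}$. It is proved in [2] that the equilibrium is unique if
$$A(\alpha)\succ0\quad\text{and}\quad\beta\|K\|_2<2.\tag{2}$$

Let $q$ be any encoding of the query, and let $c$ be a sum of arbitrary encodings of the context cues. Then
$$h_\mu(x)=\sum_{i=1}^k a_i(x_i,\mu).\tag{3}$$
An **additive retriever** outputs $\hat y(x)=\arg\max_\mu h_\mu(x)$, for arbitrary real scores $a_i$. Ties are broken by a fixed priority order. The bank may contain memories other than the $N$ answers. The **accuracy** is $\Pr(\hat y(X)=Y)$.

Our upper bounds also hold for sampling from $\operatorname{softmax}(\beta h)$, since sampling is an argmax after adding an independent Gumbel bias to each memory.

### 3.2 Analysis

We begin with one context and one query. The integers $N_c$ and $N_q$ below measure how many answers each cue leaves open.

**Theorem 3.1 (Localization Law).** *Let $1\le N_c,N_q\le N$ be integers, and suppose that*
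$$\Pr(Y=\mu\mid C)\le \frac1{N_c},\qquad \Pr(Y=\mu\mid Q)\le\frac1{N_q}\qquad\text{for all }\mu .$$
*Then every additive retriever satisfies*
$$\Pr(\hat y\ne Y)\ \ge\ \frac{\lfloor (N_c+N_q-N)_+^2/4\rfloor}{N_cN_q}.$$
*For every $N_c,N_q,N$, some task and retriever attain equality.*

The proof is in Appendix A.2. In particular, perfect retrieval requires $N_c+N_q\le N+1$, an inequality of Cauchy–Davenport type. Thus localization is necessary for additive retrieval, and a larger embedding dimension cannot replace it.

Next we consider several pieces of context. Let $\operatorname{Acc}(k,N)$ be the supremum of the accuracy over all balanced tasks and all additive retrievers. An upper bound on it applies to every balanced task.

**Theorem 3.2 (Composing Contexts).** *For all $N\ge2$,*
$$\operatorname{Acc}(2,N)=\frac{\lceil 3N^2/4\rceil}{N^2},\qquad \operatorname{Acc}(3,N)=\frac23+\frac1{3N^2}.$$
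*There is an absolute constant $C_0$ such that, for all $k,N\ge2$,*
$$\max\Big\{\frac1{5\sqrt k},\frac1N\Big\}\ \le\ \operatorname{Acc}(k,N)\ \le\ C_0\Big(\frac1{\sqrt k}+\frac{\log^*N}{N}\Big),$$
*where $\log^*$ is the iterated logarithm. In particular, $\operatorname{Acc}(k,N)=\Theta(k^{-1/2})$ whenever $k\le (N/\log^*N)^2$.*

The proof is in Appendices A.2–A.4. Modular addition attains both exact values. So for two or three cues, no balanced task is easier for additive retrieval than modular addition.

The idea is to use the scores as exponents of a large parameter $\tau$ and build a subspace of small dimension. Rescaling this subspace for a memory $\mu$ gives a limit that accounts for many of the inputs on which $\mu$ is correctly retrieved. Additivity forces the contributions of all memories to fit inside the one original dimension.

**Remark (Arbitrary tasks).** The bounds degrade continuously when their hypotheses fail. If a hypothesis requires $\Pr(Y=\mu\mid X_{-i})\le 1/N_i$, put
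$$\varepsilon_i=\mathbb E\sum_\mu\big(\Pr(Y=\mu\mid X_{-i})-1/N_i\big)_+ .$$
The corresponding upper bound on accuracy then holds for every task after adding $\sum_i\varepsilon_i$ (Appendix A.1).

Localization by itself is much weaker than a graded bias. In a **masking retriever**, the context selects a set $S_c$ of memories, the query supplies a ranking of all memories, and the output is the highest-ranked member of $S_c$.

**Theorem 3.3 (Masking).** *As $N\to\infty$, the accuracy of masking retrievers tends to zero, uniformly over all such retrievers and all balanced two-cue tasks.*

The proof is in Appendix A.5. Finally, we restore the feedback term $Kp^*$.

**Theorem 3.4 (Feedback).**

**(i) Universality.** *Fix $\alpha,\beta,\lambda>0$ with $\beta\lambda^2<2$. For every function $f$ from cue tuples to $[N]$, there is a network satisfying (2), with $N$ answer memories and finitely many auxiliary memories, such that $\arg\max_\mu p^*_\mu(x)=f(x)$ for all $x$. For modular addition, $2k+1$ auxiliary memories suffice for every $N$.*

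**(ii) Confident retrieval.** *In any network satisfying (2), $p^*_\mu\ge0.95$ implies that $\mu$ uniquely maximizes $h$. Hence $\Pr(p^*_Y\ge0.95)$ obeys the upper bounds on accuracy in Theorems 3.1 and 3.2.*

The proof is in Appendix A.6. The auxiliary memories are never retrieved. Their softmax activities act as products of cue features, and the feedback passes these products to the answers.

## 4 Connection to Transformers

The transformer experiments of [2] score token $\mu$ by $\langle\zeta^\mu,q\rangle+\lambda\langle\zeta^\mu,\bar c\rangle$, where $q$ is a zero-shot hidden state and $\bar c$ is a context vector shared across queries. This has the form (3). It keeps that form under any choice of layers, any learned context projection, and any invertible gate operator.

**Remapped Labels.** Suppose queries fall into $N$ equally likely classes. Let the demonstrations specify a permutation $\pi$ of the labels, independent of the query, with each $\pi(j)$ uniform. The task $Y=\pi(\text{class}(Q))$ is balanced. For balanced sentiment data with labels flipped in half of the contexts, no additive score can exceed $75\%$. This is consistent with the roughly $86\%$ reported in [2] for fixed labels, where the query is informative by itself.

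**Composed Instructions.** Suppose a query letter is shifted cyclically through the alphabet by a uniform amount given in the context. The optimal additive accuracy is exactly $3/4$. With two independent shifts, encoded separately and added, it is exactly $451/676\approx66.7\%$.

**Takeaway:** A model that exceeds these values on the full task distribution cannot be described by a sum of separately computed context and query scores, in any representation.

## 5 Discussion

We have determined the limits of first-order context gating exactly for two and three cues, and up to constants for many cues and many answers. On balanced tasks, adding context vectors loses accuracy at the rate $k^{-1/2}$ even in the most favorable case. The second-order feedback term removes this representational limit.

**Limitations and Future Work.** We do not know $\operatorname{Acc}(k,N)$ exactly for $k\ge4$. We conjecture that, as $N\to\infty$, it tends to the volume of $\{x\in[0,1]^k:|\sum_ix_i-k/2|\le1/2\}$, and that the factor $\log^*N$ is unnecessary. Our bounds do not cover vectors injected before further nonlinear layers. Theorem 3.4(i) concerns representation only: its margins are small, and it says nothing about learning.

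## Appendix A: Theoretical Proofs

### A.1 Reductions and the Rank Inequality

**Weights.** For $\mu\in[N]$ put
$$w_\mu(x)=\Pr(Y=\mu\mid X=x)\,\mathbf 1\{\hat y(x)=\mu\}.$$
The accuracy is $\sum_\mu\mathbb E w_\mu$. Write $\mathbb E_i$ for the average over cue $i$ with the other cues fixed. Our upper bounds use only the properties
$$0\le w_\mu\le\mathbf 1\{\hat y=\mu\},\qquad \mathbb E_iw_\mu\le 1/N_i,\tag{4}$$
where $1/N_i$ is the assumed bound on $\Pr(Y=\mu\mid X_{-i})$.

For an arbitrary task, multiply $w_\mu(x)$ by $\prod_i\min\{1,(N_i\Pr(Y=\mu\mid x_{-i}))^{-1}\}$. This enforces (4) and removes mass at most $\sum_i\varepsilon_i$, which proves the remark in Section 3.2.

**Uniform cues.** We may assume that each cue is uniform on $[m]$, where $m$ is divisible by any prescribed integer. To see this, approximate each cue distribution within a factor $1\pm\varepsilon$ by one whose probabilities are multiples of $1/m$. Split each symbol into the corresponding number of copies, and divide all weights by $1+\varepsilon$. Then (4) persists, and the total weight tends to its original value as $\varepsilon\to0$.

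**Generic scores.** For an additive retriever, delete the memories that are not answers, which preserves (4). Add a small bias implementing the priority order, so that every maximizer is unique. After a further small perturbation, which does not change $\hat y$, the numbers $a_i(x,\mu)$ are linearly independent over $\mathbb Q$.

**Limit spaces.** For $\tau>1$, let $D_{i,\mu}=\operatorname{diag}(\tau^{a_i(x,\mu)})_{x\in[m]}$. For a nonempty set $H$ of cues, let $D_\mu=\bigotimes_{i\in H}D_{i,\mu}$, acting on $\mathbb R^{[m]^H}$. Given a family of subspaces $L=L(\tau)$ of this space, define
$$\Lambda_\mu(L)=\Big\{\lim_{\tau\to\infty}v_\tau\ :\ D_\mu v_\tau\in L(\tau)\text{ for all large }\tau\Big\}.$$
This is a linear space, and it increases with $L$. For families on disjoint sets of cues,
$$\Lambda_\mu(L)\otimes\Lambda_\mu(L')\subseteq\Lambda_\mu(L\otimes L').\tag{5}$$

Let $V_t\subseteq\mathbb R^m$ consist of the evaluations on $[m]$ of polynomials of degree less than $t$, with $V_0=\{0\}$. By interpolation, its restriction to any set $T$ has dimension $\min(t,|T|)$. Write $\mathbb R^Z$ for the span of the coordinate vectors $e_z$, $z\in Z$.

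**Lemma A.1.** *Fix a cue $i$ and integers $t_\nu\ge0$ with $\ell=\sum_\nu t_\nu\le m$. Let $L=\sum_\nu D_{i,\nu}V_{t_\nu}$, so that $\dim L\le\ell$. For each $\mu$ there is a set $Z\subseteq[m]$ with $|Z|=\ell-t_\mu$ and*
$$\mathbb R^Z+V_{t_\mu}\subseteq\Lambda_\mu(L).$$

*Proof.* The inclusion of $V_{t_\mu}$ is immediate, so assume $\ell>t_\mu$. Form a matrix $M$ with rows $x\in[m]$, columns $(\nu,j)$ for $\nu\ne\mu$ and $0\le j<t_\nu$, and entries
$$x^j\,\tau^{a_i(x,\nu)-a_i(x,\mu)}.$$
Its columns lie in $D_{i,\mu}^{-1}L$. For a row set $Z$ of size $\ell-t_\mu$, Laplace expansion along the column blocks gives
$$\det M_Z=\sum_\sigma c_{Z,\sigma}\,\tau^{\sum_{x\in Z}(a_i(x,\sigma(x))-a_i(x,\mu))}.$$
Here $\sigma:Z\to[N]\setminus\{\mu\}$ ranges over the maps taking each value $\nu$ exactly $t_\nu$ times. Each $c_{Z,\sigma}$ is a signed product of Vandermonde determinants, so it is nonzero.

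By rational independence, distinct pairs $(Z,\sigma)$ have distinct exponents. Choose $Z$ from the pair with the largest exponent. Then $M_Z$ is invertible for large $\tau$, and $\det M_{Z'}/\det M_Z\to0$ for every $Z'\ne Z$.

The rows of $MM_Z^{-1}$ indexed by $Z$ form an identity matrix. By Cramer's rule, every other entry is one of these ratios, up to sign. So the columns of $MM_Z^{-1}$ converge to the vectors $e_z$, $z\in Z$. ∎

For the next two lemmas, fix the cues outside $H$, and let $T_\mu\subseteq[m]^H$ be the set on which $\hat y=\mu$. Let $d_\mu$ be the dimension of the restriction of $\Lambda_\mu(L)$ to $T_\mu$.

**Lemma A.2 (Rank Inequality).** *If $\dim L(\tau)\le\ell$ for all $\tau$, then $\sum_\mu d_\mu\le\ell$.*

*Proof.* Let $E=\operatorname{diag}(\tau^{-\max_\nu h_\nu(x)})_{x\in[m]^H}$. Take $v\in\Lambda_\mu(L)$, with $v_\tau\to v$ and $D_\mu v_\tau\in L$. The vector
$$\tau^{\sum_{i\notin H}a_i(x_i,\mu)}\,ED_\mu v_\tau$$
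lies in $EL$. Its entry at $x$ is $\tau^{h_\mu(x)-\max_\nu h_\nu(x)}v_\tau(x)$, so it converges to $v\mathbf 1_{T_\mu}$.

The sets $T_\mu$ are disjoint. We thus obtain $\sum_\mu d_\mu$ linearly independent limits of vectors in $EL$. Linear independence is an open condition, and $\dim EL\le\ell$. ∎

Given sets $Z_i\subseteq[m]$ for $i\in H$, their **box** is $\prod_iZ_i$. Their **cross** is the set of $x\in[m]^H$ with $x_i\notin Z_i$ for at most one $i$.

**Lemma A.3.**

*(a) If $\Lambda_\mu(L)$ contains $e_x$ for every $x$ in the box, then the sum of $w_\mu$ over the box is at most $d_\mu$.*

*(b) Suppose that, for every $i\in H$, we have $\mathbb E_iw_\mu\le t/m$ and*
$$(\mathbb R^{Z_i}+V_t)\otimes\bigotimes_{j\in H\setminus\{i\}}\mathbb R^{Z_j}\subseteq\Lambda_\mu(L).$$
*Then the sum of $w_\mu$ over the cross is at most $d_\mu$.*

*Proof.* The coordinate vectors of the box, restricted to $T_\mu$, span a space of dimension $|T_\mu\cap\text{box}|$. This proves (a).

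For (b), the cross is the disjoint union of the box and the *arms* $([m]\setminus Z_i)\times\{z\}$, where $i\in H$ and $z\in\prod_{j\ne i}Z_j$. The space $\Lambda_\mu(L)$ contains the coordinate vectors of the box. Subtracting these, we see that it also contains every vector that equals a polynomial of degree less than $t$ on one arm and vanishes elsewhere.

These supports are disjoint, so
$$d_\mu\ge|T_\mu\cap\text{box}|+\sum_{\text{arms}}\min\big(t,\,|T_\mu\cap\text{arm}|\big).$$
By (4) and the bound on $\mathbb E_iw_\mu$, each term is at least the sum of $w_\mu$ over the corresponding piece. ∎

### A.2 Proof of Theorem 3.1

Let $\Delta=N_c+N_q-N$, and note that $\Delta\le\min(N_c,N_q)$.

**The bound.** We may assume $\Delta\ge1$. Put $j=N_c-\lfloor\Delta/2\rfloor$ and $t=m/N_c$. Let $H$ consist of the query alone. Apply Lemma A.1 with $t_\mu=t$ for $\mu\le j$ and $t_\mu=0$ otherwise, so that $\ell=jt\le m$.

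For $\mu\le j$, Lemma A.3(b) applies, and the cross is all of $[m]$. For $\mu>j$, Lemma A.3(a) applies to a set $Z(\mu)$ of size $jt$. Applying Lemma A.2 and averaging over the context gives
$$\sum_{\mu\le j}\mathbb Ew_\mu+\sum_{\mu>j}\mathbb E\big[w_\mu\mathbf 1\{Q\in Z(\mu)\}\big]\le\frac j{N_c}.$$

The sets $Z(\mu)$ do not depend on the context. Averaging over the context first therefore shows that each $\mu>j$ has remaining weight at most $(1-j/N_c)/N_q$. The accuracy is at most
$$\frac j{N_c}+\frac{(N-j)(N_c-j)}{N_cN_q}=1-\frac{\lfloor\Delta/2\rfloor\lceil\Delta/2\rceil}{N_cN_q}=1-\frac{\lfloor\Delta^2/4\rfloor}{N_cN_q}.$$

**Sharpness.** Consider any task $Y=\sum_iX_i\bmod N$ with integer cues. Choose a window of $N$ consecutive integers, and let $s_\mu$ be its element congruent to $\mu$. The scores
$$h_\mu(x)=2s_\mu\sum_ix_i-s_\mu^2\tag{6}$$
are additive and select the $s_\mu$ nearest to $\sum_ix_i$. Retrieval is therefore correct whenever the sum lies in the window.

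Take $C$ uniform on $\{0,\dots,N_q-1\}$ and $Q$ uniform on $\{0,\dots,N_c-1\}$. The hypotheses hold, and $C+Q$ takes $N+\Delta-1$ values. If $\Delta\le1$, one window contains them all. Otherwise omit the lowest $\lfloor(\Delta-1)/2\rfloor$ values and the highest $\lceil(\Delta-1)/2\rceil$ values. Omitting $n$ values at one end loses $n(n+1)/2$ pairs, for a total of $\lfloor\Delta^2/4\rfloor$. ∎

Taking $N_c=N_q=N$ gives the formula for $\operatorname{Acc}(2,N)$.

### A.3 Proof of Theorem 3.2 for Three Cues

Put $t=m/N$, $H=\{1,2\}$ and $U_{i,\nu}=D_{i,\nu}V_t$. Define
$$L=\sum_{\nu<\nu'}U_{1,\nu}\otimes U_{2,\nu'},\qquad \dim L\le\binom N2t^2 .$$

Fix $\mu$. Lemma A.1, applied to $\sum_{\nu<\mu}U_{1,\nu}$ and to $\sum_{\nu>\mu}U_{2,\nu}$, gives sets $Z_1(\mu)$ and $Z_2(\mu)$ of sizes $(\mu-1)t$ and $(N-\mu)t$. The space $L$ contains both
$$\Big(\sum_{\nu\le\mu}U_{1,\nu}\Big)\otimes\Big(\sum_{\nu>\mu}U_{2,\nu}\Big)\quad\text{and}\quad\Big(\sum_{\nu<\mu}U_{1,\nu}\Big)\otimes\Big(\sum_{\nu\ge\mu}U_{2,\nu}\Big).$$
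By (5), $\Lambda_\mu(L)$ contains $(\mathbb R^{Z_1(\mu)}+V_t)\otimes\mathbb R^{Z_2(\mu)}$ and $\mathbb R^{Z_1(\mu)}\otimes(\mathbb R^{Z_2(\mu)}+V_t)$. Lemmas A.2 and A.3(b) show that the crosses together contribute at most $\binom N2/N^2$ to the accuracy.

The complement of the cross of $\mu$ has probability $(N-\mu+1)\mu/N^2$, and it does not depend on the third cue. Since $\mathbb E_3w_\mu\le1/N$, the accuracy is at most
$$\frac{N-1}{2N}+\sum_{\mu=1}^N\frac{\mu(N-\mu+1)}{N^3}=\frac{N-1}{2N}+\frac{(N+1)(N+2)}{6N^2}=\frac23+\frac1{3N^2}.$$

For equality, use modular addition and (6) with the window $\{N-1,\dots,2N-2\}$. Exactly $\binom{N+1}3$ triples have sum below the window, and by symmetry equally many have sum above it. The remaining fraction is $1-(N^3-N)/(3N^3)=2/3+1/(3N^2)$. ∎

### A.4 Proof of Theorem 3.2 for Many Cues

**Lower bound.** A constant answer has accuracy $1/N$. For modular addition, $\sum_iX_i$ has variance at most $kN^2/12$. By Chebyshev's inequality, it lies within $N\sqrt k$ of its mean with probability at least $11/12$. At most $4\sqrt k$ windows cover this range, so (6) achieves accuracy at least $1/(5\sqrt k)$ with one of them.

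**Upper bound.** Halve all weights, so that $\mathbb E_iw_\mu\le\gamma:=1/(2N)$. We first bound the weight outside small exceptional sets.

**Lemma A.4.** *Let $S$ be a set of $n\ge1$ cues, let $R\subseteq[N]$, put $\theta=\gamma|R|\le1/2$, and let $\xi\ge6$. There are sets $\mathcal B_\mu\subseteq[m]^S$, for $\mu\in R$, each of probability at most $2e^{-\xi}$, such that for every value of the cues outside $S$,*
$$\sum_{\mu\in R}\mathbb E_S\big[w_\mu\mathbf 1\{X_S\notin\mathcal B_\mu\}\big]\le18\big(\gamma+\xi\sqrt{\theta/n}\big).$$

*Proof.* Put $s=\xi\sqrt{\theta n}$. The left side is always at most $\theta$. If $\theta n<1$ or $s>n/4$, the claim therefore holds with all $\mathcal B_\mu$ empty. Assume from now on that $\theta n\ge1$ and $s\le n/4$.

For each $i\in S$, apply Lemma A.1 with $t_\nu=\gamma m$ on $R$ and $t_\nu=0$ elsewhere. This gives a family $L_i$ of dimension at most $\theta m$, and sets $Z_i(\mu)$ of size $(\theta-\gamma)m$ for $\mu\in R$. For nonempty $H\subseteq S$, apply (5) and Lemmas A.2 and A.3(b) to $\bigotimes_{i\in H}L_i$. Averaging over the cues in $S\setminus H$ gives
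$$\sum_{\mu\in R}\mathbb E_S\big[w_\mu\mathbf 1\{X_i\notin Z_i(\mu)\text{ for exactly one }i\in H\}\big]\le\theta^{|H|}.$$

Let $g_\mu=|\{i\in S:X_i\in Z_i(\mu)\}|$. Multiply by $z^{|H|}$, where $z>0$, and sum over $H$:
$$\sum_{\mu\in R}\mathbb E_S\big[w_\mu\,(n-g_\mu)\,z\,(1+z)^{g_\mu}\big]\le(1+\theta z)^n\le e^{\theta nz}.\tag{7}$$

The variable $g_\mu$ is binomial with parameters $n$ and $\theta-\gamma$. Define $\mathcal B_\mu=\{|g_\mu-(\theta-\gamma)n|>s\}$. Since $s\ge\xi\ge6$, Bernstein's inequality gives
$$\Pr(\mathcal B_\mu)\le2\exp\Big(-\frac{s^2}{2\theta n+2s/3}\Big)\le2\exp\Big(-\frac1{2/\xi^2+2/(3\xi)}\Big)\le2e^{-\xi}.$$

Choose $z=1/(\gamma n+s)$, so that $z\le1$ and $\theta nz^2\le1$. Outside $\mathcal B_\mu$ we have $n-g_\mu\ge n/4$ and
$$g_\mu\ln(1+z)\ge(\theta n-1/z)(z-z^2/2)\ge\theta nz-3/2 .$$
By (7), the weight in question is at most $4e^{3/2}/(nz)\le18(\gamma+s/n)$. ∎

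A typical input is exceptional for only a few answers. We can therefore condition on the cues already used, and apply the lemma to those few answers with fresh cues.

Set $\xi_1=16$ and $\xi_{j+1}=e^{\xi_j/4}$, so that $\xi_j\ge8\cdot2^j$. Let $j_*$ be the first index with $\xi_{j_*}\ge\ln k$. Then $j_*=O(\log^*k)$ and $2^{j_*}\le k$. Choose disjoint sets of cues $S_1,\dots,S_{j_*}$ of sizes
$$n_j=\lfloor k/2^j\rfloor\ge k/2^{j+1}.$$
At least one cue remains unused.

Start with $R_1=[N]$. Given $R_j$, apply Lemma A.4 to $(S_j,R_j,\xi_j)$, and set
$$R_{j+1}=\{\mu\in R_j:X_{S_j}\in\mathcal B_\mu\}.$$
The set $R_j$ depends only on the cues in earlier blocks. With $\theta_j=\gamma|R_j|\le1/2$, it follows that $\mathbb E\theta_{j+1}\le e^{-\xi_j}$. By Jensen's inequality, for $j\ge2$,
$$\xi_j\,\mathbb E\sqrt{\theta_j}\le\xi_je^{-\xi_{j-1}/2}=1/\xi_j .$$

Lemma A.4 bounds the weight of the answers in $R_j\setminus R_{j+1}$. Averaging over an unused cue bounds the weight of the answers in $R_{j_*+1}$ by $\mathbb E\theta_{j_*+1}\le1/k$. Hence
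$$\sum_\mu\mathbb Ew_\mu\le\frac1k+18j_*\gamma+\frac{18}{\sqrt k}\Big(16\sqrt2+\sum_{j\ge2}\frac{2^{(j+1)/2}}{8\cdot2^j}\Big)=O\Big(\frac1{\sqrt k}+\frac{\log^*k}N\Big).$$
The accuracy is twice this sum, which proves the theorem for $k\le N^2$. If $k>N^2$, fix all but $N^2$ cues. This preserves (4), and the bound for $N^2$ cues is $O(\log^*N/N)$. ∎

### A.5 Proof of Theorem 3.3

We use the bipartite form of Szemerédi's regularity lemma [14]. A pair $(U,V)$ is *$\varepsilon$-regular* if, whenever $U'\subseteq U$ and $V'\subseteq V$ have relative sizes at least $\varepsilon$, the edge density of $(U',V')$ is within $\varepsilon$ of that of $(U,V)$. The lemma states that for every $\varepsilon\in(0,1)$ there is $M$ with the following property. The two sides of any finite bipartite graph can each be partitioned into at most $M$ parts, so that the irregular pairs of parts cover at most an $\varepsilon$ fraction of all vertex pairs.

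Take the cues to be uniform, as in A.1. Apply the lemma to the graph joining each context $c$ to the answers in $S_c$. Call a pair of parts *good* if it is regular and has density greater than $\varepsilon$. We split the correct retrievals into three classes.

First, each edge $(c,\mu)$ contributes at most $1/(mN)$ to the accuracy by (4), and non-edges contribute nothing. So the pairs that are not good contribute at most $2\varepsilon$.

Second, for a query $q$ and an answer part $V$, let $V_q$ consist of the $\lceil\varepsilon|V|\rceil$ highest-ranked members of $V$. The union of these sets has at most $\varepsilon N+M$ elements. By (4), retrievals in this union contribute at most $\varepsilon+M/N$.

For the rest, fix $q$ and a context part $U$ that has a good partner. Among its good partners, choose $V^*$ so that the lowest-ranked member of $V_q^*$ is ranked as high as possible. Suppose $c\in U$ retrieves $\mu\in V\setminus V_q$, where $(U,V)$ is good. Every member of $V^*_q$ outranks $\mu$, so $c$ has no neighbor in $V^*_q$. Since $(U,V^*)$ is good, fewer than $\varepsilon|U|$ contexts have this property. Summing over $U$ and averaging over $q$, this class contributes at most $\varepsilon$.

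The accuracy is thus at most $4\varepsilon+M/N$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

### A.6 Proof of Theorem 3.4

**(i) A product representation.** We first write $f(x)$ as the unique maximizer over $\mu$ of
$$F_\mu(x)=\sum_{j=1}^JB_{\mu j}\psi_j(x),\qquad\psi_j(x)=\prod_i\psi_{ij}(x_i),\qquad\psi_{ij}>0.$$

For general $f$, let $j$ range over all $J$ cue tuples. Put $B_{\mu j}=\mathbf 1\{f(j)=\mu\}$, and let $\psi_{ij}(x_i)$ equal $1$ if $x_i=j_i$ and $1/(2J)$ otherwise. Then $F_{f(x)}(x)\ge1$, while every other score is at most $1/2$.

For modular addition, put $\phi_i=2\pi x_i/N$ and
$$P_i(s)=2(1+s^2)+\cos\phi_i+s\sin\phi_i .$$
This polynomial is positive on $\mathbb R$, and $P_i(\mathrm i)=e^{\mathrm i\phi_i}$, where $\mathrm i=\sqrt{-1}$. By Lagrange interpolation, there are complex numbers $c_1,\dots,c_{2k+1}$ with $P(\mathrm i)=\sum_jc_jP(j)$ for every polynomial $P$ of degree at most $2k$. Take $\psi_{ij}(x_i)=P_i(j)$ and $B_{\mu j}=\operatorname{Re}(c_je^{-2\pi\mathrm i\mu/N})$. Then $F_\mu(x)=\cos\big(2\pi(\sum_ix_i-\mu)/N\big)$, as required.

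**The network.** For small $\varepsilon>0$, set
$$W=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad G=I-\frac\varepsilon\alpha W .$$
The matrix $G$ is positive definite with unit diagonal, so it is the Gram matrix of $N+J$ linearly independent unit vectors. We have $A(\alpha)=I-\varepsilon W$ and
$$K=\lambda^2\big(I+\varepsilon W+O(\varepsilon^2)\big).$$
As $\varepsilon\to0$, the number $\kappa=\beta\|K\|_2/2$ tends to $\beta\lambda^2/2<1$. So (2) holds for small $\varepsilon$.

Linear independence allows any vector $b$, and $W_{h_1}=I$ allows any vector $u$. Every field of the form (3) is therefore available. Let $p^0$ be uniform on the answers and zero on the auxiliary memories. Choose $h=\tilde h-Kp^0$, where $\tilde h$ vanishes on the answers and $\tilde h_j=\beta^{-1}\ln(\varepsilon\psi_j(x))$ on the auxiliary memories. With $v=p^*-p^0$, equation (1) becomes
$$r^*=\tilde h+Kv.$$

**The equilibrium.** There are finitely many inputs, so the following estimates are uniform in $x$. Let $\rho>0$ be the total probability of the auxiliary memories. Since $Kv=O(1)$, we have $\rho=O(\varepsilon)$, and no auxiliary memory wins.

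On the answers, $p^*$ equals $(1-\rho)$ times the softmax of the answer coordinates of $\beta Kv$. Softmax is $\tfrac12$-Lipschitz in the Euclidean norm (see [2]). Hence $\|v\|_2\le2\rho+\kappa\|v\|_2$, which gives $v=O(\rho)$. For auxiliary $j$, it follows that
$$p_j^*=\rho\,\frac{\psi_j(x)}{\Psi(x)}\,(1+O(\varepsilon)),\qquad\Psi=\sum_j\psi_j .$$
For each answer $\mu$, the expansion of $K$ now yields
$$r^*_\mu-\lambda^2v_\mu=\lambda^2\varepsilon\rho\Big(\frac{F_\mu(x)}{\Psi(x)}+O(\varepsilon)\Big).$$

Let $y=f(x)$. For small $\varepsilon$ and every answer $\mu\ne y$, we obtain
$$r^*_y-r^*_\mu>\lambda^2(p^*_y-p^*_\mu).$$
On the other hand,
$$|p^*_y-p^*_\mu|=(p^*_y+p^*_\mu)\tanh\big(\beta|r^*_y-r^*_\mu|/2\big)\le\tfrac\beta2|r^*_y-r^*_\mu| .$$
Since $\beta\lambda^2<2$, these two inequalities force $r^*_y>r^*_\mu$.

**(ii)** Suppose $p^*_\mu\ge0.95$. For every $\nu\ne\mu$ we have $p^*_\mu/p^*_\nu\ge19$. By (1), (2) and $\|p^*\|_2\le1$,
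$$h_\mu-h_\nu=\frac1\beta\ln\frac{p^*_\mu}{p^*_\nu}-(e_\mu-e_\nu)^\top Kp^*\ \ge\ \frac{\ln19-2\sqrt2}\beta\ >\ 0 .$$
Thus $\mu$ uniquely maximizes $h$. ∎
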